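\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Convergence Proof for the Plug-and-play Proximal Block
Coordinate Descent Method in Hyperspectral Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anomalies in a hyperspectral image can be located by separating a low-rank
background from a group sparse remainder. Liu and Yu computed such a
separation by a plug-and-play proximal block coordinate descent (PnP-PBCD)
method and proved that its accumulation points are stationary. In this paper,
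we give a short proof of their theorem. It rests on one inequality: both
endpoints of a block update are proximally optimal in that block, up to the
decrease of the objective. Each iterate ends one update and starts another, so
two of the three blocks are settled at once, and a single step estimate
settles the third. The proof needs no boundedness, no subgradient estimate and
no closedness of the subdifferential. It also shows that either of the two
original step size conditions is enough, and that the orthogonal basis needs
no proximal term. An example shows that the two conditions cannot both be
removed.
\end{abstract}

\noindent{\bf Keywords}: Proximal block coordinate descent, stationary point,
Stiefel manifold, plug-and-play.

\noindent{\bf 2020 Mathematics Subject Classification}: 90C26, 65K05, 68U10.

\section{Introduction}\label{sec:intro}

Hyperspectral anomaly detection looks for the few pixels of a hyperspectral
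image (HSI) whose spectra do not fit the rest of the scene. Liu and
Yu~\cite{LY} described the background by an orthogonal spectral basis and a
set of eigenimages, regularized the eigenimages by a learned proximal
denoiser~\cite{HCLP,HLP}, and penalized the anomalies by a group sparsity
measure. Their PnP-PBCD method updates the three unknowns in turn, and their
main result~\cite[Theorem~4.5]{LY} is the stationarity of its accumulation
points. This is not automatic, since Powell~\cite{Powell} showed that
minimizing over three blocks in turn can cycle among nonstationary points.

One approach to such results works with subgradients. Attouch et
al.~\cite[Lemma~5 and Proposition~6]{ABRS} showed that the steps of proximal
alternating minimization tend to zero, constructed subgradients that tend to
zero with them, and proved convergence of the nonsmooth terms in order to use
the closedness of the limiting subdifferential. The proof in~\cite{LY} follows
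this pattern. It also involves the boundedness of the iterates, an estimate
for successive backgrounds, and an identity between Riemannian gradients.

A second approach takes limits in the subproblems themselves. Xu and
Yin~\cite{XY} obtained Nash points in this way, after proving that the steps
in all blocks are square summable. Theirs is the shortest earlier argument we
know that adapts to the PnP-PBCD method. For updates without proximal terms,
Grippo and Sciandrone~\cite{GS} and Tseng~\cite{Tseng} found that two blocks
can be exempted from strict quasiconvexity or uniqueness assumptions. The
former treat smooth objectives on convex sets, and the latter result assumes
continuity on a compact level set. Related analyses for surrogate functions
and for manifolds appear in~\cite{LBNL,PV,RHL}.

In this paper, we follow the second approach. The passage to the limit in a
subproblem is taken from~\cite{ABRS,XY}, and the idea of exempting two blocks
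is taken from~\cite{GS,Tseng}. We add an elementary inequality, valid at both
endpoints of a proximal update, which joins the two ideas. It has the
following consequences.

\begin{itemize}
\item We prove the theorem of~\cite{LY} from this one lemma. Only function
values are compared along the sequence, and we differentiate only at the
accumulation point. Unlike the arguments in~\cite{ABRS,LY,XY}, ours needs
vanishing steps in just one block. Unlike that in~\cite{Tseng}, it needs no
compactness and no further subsequences.

\item The same proof works under weaker hypotheses. A condition on one block
suffices, and it holds automatically when the eigenimages are updated by the
denoiser.
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:algorithm} recall the model and the
method. The whole proof is in section~\ref{sec:convergence}.
Section~\ref{sec:example} shows that its one step estimate cannot be dispensed
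with, and section~\ref{sec:conclusions} closes the paper.

\section{Optimization Model}\label{sec:model}

\subsection{Notations}

We identify each tensor with its mode-$3$ unfolding, which preserves inner
products. An HSI with $m$ pixels and $n$ bands is then an $n\times m$ matrix,
and the mode-$3$ product $\mathcal Z\times_3E$ becomes $EZ$. All norms
$\|\cdot\|$ are Euclidean (Frobenius) norms. The blocks of a triple
$x=(Z,E,S)$ are written $x_i$, with $i\in\{Z,E,S\}$, and $x[u]_i$ is the
triple obtained by replacing $x_i$ with $u$. As in~\cite{LY}, we call a proper
lower semicontinuous function $f$ $\rho$-weakly convex when
$f+\frac\rho2\|\cdot\|^2$ is convex, and $\prox_f(w)$ is the set of minimizers
of $f+\frac12\|\cdot-w\|^2$.

\subsection{Formulation}

Let $O\in\mathbb R^{n\times m}$ be the observed HSI. The unknowns are the
eigenimages $Z\in\mathbb R^{r\times m}$, the anomalies
$S\in\mathbb R^{n\times m}$, and a basis $E$ in the Stiefel manifold
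$\mathbb S_{n,r}=\{E\in\mathbb R^{n\times r}:E^\top E=I_r\}$. For
$\delta,\tau>0$, the model of~\cite{LY} reads
\begin{equation}\label{eq:model}
\min_x\;F(x):=H(x)+f_Z(Z)+f_E(E)+f_S(S),\qquad
H(x):=\frac\delta2\|EZ+S-O\|^2.
\end{equation}
Here $f_Z=\Phi_\Sigma\ge0$ is the denoiser prior, $f_E$ equals $0$ on
$\mathbb S_{n,r}$ and $+\infty$ elsewhere, and
$f_S(S)=\tau\|S\|_{2,\psi}=\tau\sum_{l=1}^m\psi(\|s_l\|)$, where $s_l$ are the
columns of $S$ and $\psi:\mathbb R\to[0,\infty)$.

Our standing assumption is that \emph{each $f_i$ is proper, lower
semicontinuous and nonnegative}. This is part of the setting
of~\cite[Theorem~4.5]{LY}.

\section{The PnP-PBCD Method}\label{sec:algorithm}

Fix $\alpha_S,\alpha_E,\alpha_Z\ge0$. An \emph{$i$-update} $p\to q$ leaves the
blocks other than $i$ unchanged and selects
\begin{equation}\label{eq:update}
q_i\in\argmin_u\;H(p[u]_i)+f_i(u)+\frac{\alpha_i}2\|u-p_i\|^2.
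\end{equation}
We call $p$ and $q$ its \emph{endpoints}. Starting from $x^0$ with
$E^0\in\mathbb S_{n,r}$, the method passes from $x^k=(Z^k,E^k,S^k)$ to
$x^{k+1}$ by an $S$-update, an $E$-update and a $Z$-update, in this
order~\cite[(8)--(10)]{LY}. With $a^k=(Z^{k-1},E^k,S^k)$ and
$b^k=(Z^k,E^k,S^{k+1})$, the updates form the chain
\begin{equation}\label{eq:chain}
\cdots\xrightarrow{\;E\;}a^k\xrightarrow{\;Z\;}x^k
\xrightarrow{\;S\;}b^k\xrightarrow{\;E\;}a^{k+1}\xrightarrow{\;Z\;}\cdots.
\end{equation}
Since $f_i$ is proper, \eqref{eq:update} gives $f_i(q_i)<\infty$. Hence $F$ is
finite along the chain from $x^1$ on, and we consider only this part of it.

\begin{remark}\label{rem:closed}
Expanding the squares shows that $E^{k+1}$ is a projection of
$\alpha_EE^k+\delta(O-S^{k+1})(Z^k)^\top$ onto $\mathbb S_{n,r}$, and that
\begin{equation}\label{eq:Zprox}
Z^{k+1}\in\prox_{f_Z/(\delta+\alpha_Z)}
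\left(\frac{\alpha_ZZ^k+\delta(E^{k+1})^\top(O-S^{k+1})}{\delta+\alpha_Z}\right).
\end{equation}
The closed forms printed in~\cite[(15), (16)]{LY} differ from these by the
sign of $O-S^{k+1}$ and by a factor $\delta$ in the proximal parameter. We
take~\eqref{eq:update} as the definition of the method, as the convergence
proof in~\cite{LY} does.
\end{remark}

\section{Convergence Analysis}\label{sec:convergence}

In this section, we recall the notion of stationarity, establish the endpoint
inequality, and deduce the theorem.

\subsection{First-order optimality condition}

A vector $g$ is a Fr\'echet subgradient of $f$ at a point $w$ with
$f(w)<\infty$ if $f(u)\ge f(w)+\langle g,u-w\rangle+o(\|u-w\|)$ as $u\to w$.
By definition, the limiting subdifferential $\partial f(w)$ contains every
such vector. For $E\in\mathbb S_{n,r}$, the Riemannian gradient $\grad_EH(x)$
is the orthogonal projection of $\nabla_EH(x)$ onto the tangent space
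$\{\xi:E^\top\xi+\xi^\top E=0\}$. Following~\cite{LY}, we call
$\bar x=(\bar Z,\bar E,\bar S)$ a \emph{first-order stationary point}
of~\eqref{eq:model} if $\bar E\in\mathbb S_{n,r}$ and
\begin{equation}\label{eq:stat}
-\nabla_SH(\bar x)\in\partial f_S(\bar S),\qquad
\grad_EH(\bar x)=0,\qquad
-\nabla_ZH(\bar x)\in\partial f_Z(\bar Z).
\end{equation}

\subsection{Subsequence convergence}

We make one assumption:
\begin{itemize}
\item[(A)] For at least one $j\in\{S,Z\}$, either $\alpha_j>0$, or $f_j$ is
$\rho$-weakly convex with $\rho<\delta$.
\end{itemize}
In~\cite[Theorem~4.5]{LY}, $f_S$ is $\rho_1$-weakly convex, $f_Z$ is coercive
and $\rho_2$-weakly convex, $\alpha_E>0$, and
\begin{equation}\label{eq:LY}
\alpha_S+(\alpha_S+\delta-\rho_1)_+>0,\qquad
\alpha_Z+(\alpha_Z+\delta-\rho_2)_+>0,
\end{equation}
where $t_+=\max\{t,0\}$. Either inequality in~\eqref{eq:LY} implies (A), so
Theorem~\ref{thm:main} below contains that result.

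\begin{lemma}\label{lem:end}
Let $p\to q$ be an $i$-update with $F(p)<\infty$, and let $d=F(p)-F(q)$ be its
decrease. Then $d\ge\frac{\alpha_i}2\|q-p\|^2$, and each endpoint
$v\in\{p,q\}$ satisfies
\begin{equation}\label{eq:end}
F(v)\le F(v[u]_i)+\alpha_i\|u-v_i\|^2+d\qquad\text{for all }u.
\end{equation}
\end{lemma}

\begin{proof}
Put $y=p[u]_i=q[u]_i$. By~\eqref{eq:update},
\[
F(q)\le F(y)+\frac{\alpha_i}2\left(\|y-p\|^2-\|q-p\|^2\right).
\]
The choice $y=p$ gives the bound on $d$. The bracket is at most $\|y-p\|^2$,
so adding $d$ to both sides gives~\eqref{eq:end} for $v=p$. The bracket is
also at most $2\|y-q\|^2+\|q-p\|^2$, which together with the bound on $d$
gives~\eqref{eq:end} for $v=q$.
\end{proof}

\begin{theorem}\label{thm:main}
Under {\rm(A)}, all accumulation points of the PnP-PBCD sequence $\{x^k\}$ are
first-order stationary points of~\eqref{eq:model}.
\end{theorem}

\begin{proof}
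By Lemma~\ref{lem:end}, $F$ is nonincreasing along~\eqref{eq:chain}. As
$F\ge0$, the decreases $d$ tend to zero.

Let $p\to q$ be an update of the block $j$ in (A). If $\alpha_j>0$, then
$\|q-p\|^2\le2d/\alpha_j$. Otherwise $q$ minimizes $F$ in block $j$. The
quadratic part of $H$ in this block is $\frac\delta2\|\cdot\|^2$, because
$E^\top E=I_r$, so $F$ is $(\delta-\rho)$-strongly convex in it. Thus
\[
F(q)\le F\Big(\frac{p+q}2\Big)\le F(q)+\frac d2-\frac{\delta-\rho}8\|q-p\|^2.
\]
In both cases the lengths of the $j$-updates tend to zero. That is,
$a^k-x^k\to0$ or $b^k-x^k\to0$.

Now let $x^{k_l}\to\bar x$. In~\eqref{eq:chain}, the point $x^{k_l}$ is an
endpoint of a $Z$-update and of an $S$-update. Both $a^{k_l}$ and $b^{k_l}$
are endpoints of $E$-updates, and one of these two sequences tends to
$\bar x$. Hence, \emph{for every block $i$, the point $\bar x$ is a limit of
endpoints $v$ of $i$-updates with $d\to0$}. Fix $u$, cancel the finite terms
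$f_{i'}(v_{i'})$, $i'\ne i$, from both sides of~\eqref{eq:end}, and take the
lower limit. Since $H$ is continuous and $f_i$ is lower semicontinuous,
\begin{equation}\label{eq:limit}
H(\bar x)+f_i(\bar x_i)\le H(\bar x[u]_i)+f_i(u)+\alpha_i\|u-\bar x_i\|^2
\qquad\text{for all }u.
\end{equation}

It remains to read off the first-order condition of~\eqref{eq:limit}. Choosing
$u$ with $f_i(u)<\infty$ shows that $f_i(\bar x_i)<\infty$; in particular,
$\bar E\in\mathbb S_{n,r}$. As $H$ is quadratic in each block, there is a
constant $C$ with
\begin{equation}\label{eq:fermat}
f_i(u)\ge f_i(\bar x_i)-\langle\nabla_iH(\bar x),u-\bar x_i\rangle
-C\|u-\bar x_i\|^2\qquad\text{for all }u.
\end{equation}
For $i=S$ and $i=Z$, this gives the two inclusions in~\eqref{eq:stat}. For
$i=E$, let $\xi=\grad_EH(\bar x)$. Since $\xi$ is tangent,
$(\bar E-t\xi)^\top(\bar E-t\xi)=I_r+t^2\xi^\top\xi$, so the usual polar
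curve~\cite{AMS}
\[
u(t)=(\bar E-t\xi)(I_r+t^2\xi^\top\xi)^{-1/2}=\bar E-t\xi+O(t^2)
\]
lies in $\mathbb S_{n,r}$. On this curve~\eqref{eq:fermat} reads
$0\ge t\|\xi\|^2+O(t^2)$. Dividing by $t$ and letting $t\downarrow0$ gives
$\xi=0$.
\end{proof}

Next, we specialize to the plug-and-play setting, in which~\eqref{eq:Zprox}
applies a denoiser $\prox_{\phi_l}$ to the $l$-th eigenimage, that is, to the
row $Z_{l:}$.

\begin{corollary}\label{cor:pnp}
Let $f_Z(Z)=(\delta+\alpha_Z)\sum_{l=1}^r\phi_l(Z_{l:})$, where each $\phi_l$
is nonnegative and $\kappa$-weakly convex with $\kappa<1$. Then the conclusion
of Theorem~\ref{thm:main} holds for all $\alpha_S,\alpha_E,\alpha_Z\ge0$ and
every lower semicontinuous $\psi:\mathbb R\to[0,\infty)$.
\end{corollary}

\begin{proof}
If $\alpha_Z=0$, then $f_Z$ is $\kappa\delta$-weakly convex and
$\kappa\delta<\delta$. So (A) always holds with $j=Z$.
\end{proof}

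The denoisers in~\cite{LY} have $\kappa=\gamma L/(\gamma L+1)<1$, where
$\gamma$ is the relaxation parameter and $L<1$ is a Lipschitz constant of the
learned gradient; see~\cite[Proposition~1]{HCLP}
and~\cite[section~2.4]{LY}. For them, the corollary also covers the
$\ell_{2,0}$ penalty and the unrelaxed $\ell_{2,p}$ penalties with $0<p<1$,
which are not weakly convex.

\begin{remark}
Coercivity of $f_Z$ matters only for the existence of accumulation points.
Under it, $f_Z(Z^k)+H(x^k)\le F(x^1)$ bounds first $Z^k$ and then $S^k$, even
for bounded $\psi$. Note also that Theorem~\ref{thm:main} allows $\alpha_E=0$
without the rank condition of~\cite[Remark~4.6]{LY}. That condition serves to
obtain $E^{k+1}-E^k\to0$, which we neither use nor claim.
\end{remark}

\section{A Cycling Example}\label{sec:example}

In this section, we show that $\rho<\delta$ in (A) cannot be weakened to
$\rho\le\delta$. The example is in the spirit of~\cite{Powell} and is not
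needed for the proof above. Let $m=n=2$, $r=1$, $\delta=\tau=1$,
$\alpha_S=\alpha_Z=0$, $\alpha_E\ge0$, and
\[
O=\begin{pmatrix}1&0\\1&\frac12\end{pmatrix},\qquad
\psi(t)=\tfrac12-\tfrac12(1-|t|)_+^2,\qquad
f_Z(z_1,z_2)=(z_1-1)^2+\tfrac12|z_2^2-1|.
\]
Both $f_S$ and $f_Z$ are $1$-weakly convex, and $f_Z$ is coercive. Let
$e_1,e_2$ be the standard basis of $\mathbb R^2$, and let $x(z,t)$ be the
point with $Z=(1,z)$, $E=e_1$ and $S=(te_2,0)$. We claim that
\[
x(0,\tfrac34)\xrightarrow{\;S\;}x(0,1)\xrightarrow{\;E,\,Z\;}
x(-\tfrac12,1)\xrightarrow{\;S\;}x(-\tfrac12,\tfrac34)
\xrightarrow{\;E,\,Z\;}x(0,\tfrac34)
\]
is an admissible run of the method.
\begin{itemize}
\item The columns of $O-EZ$ are $c=e_2$ and $c=(-z,\frac12)^\top$, both of
norm at most $1$. For each column, the $S$-update minimizes
$\|s\|-\langle c,s\rangle+\frac12(\|s\|-1)_+^2\ge0$. This function vanishes at
$s=0$ and, when $c=e_2$, at $s=te_2$ for all $t\in[0,1]$.

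\item On the unit circle, $H$ equals $-\langle E,(O-S)Z^\top\rangle$ plus a
constant, and $(O-S)Z^\top=e_1+(1-t+\frac z2)e_2$. After each $S$-update this
vector is $e_1$, so the $E$-update keeps $E=e_1$.

\item Since $E^\top(O-S)=(1,0)$, the $Z$-update minimizes
$\frac32(z_1-1)^2+\frac12(z_2^2+|z_2^2-1|)$. Every point of
$\{1\}\times[-1,1]$ is a minimizer.
\end{itemize}
The iterates thus alternate between $x(0,\frac34)$ and $x(-\frac12,1)$. At
these points $\grad_EH=-(1-t+\frac z2)e_2$ equals $-\frac14e_2$ and
$\frac14e_2$, respectively, so neither is stationary.

\section{Conclusions}\label{sec:conclusions}

The stationarity theorem for the PnP-PBCD method follows from one inequality
at the two endpoints of a block update. The anomalies and the eigenimages need
nothing more, and the orthogonal basis needs only that one of its two
neighboring updates becomes short. A proximal denoiser supplies this property
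by itself, and the example shows that the conclusion can fail without it.

\end{document}
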